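\documentclass[12pt,draftclsnofoot,journal,letterpaper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bA}{\boldsymbol{A}}\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\ind}[1]{\boldsymbol{1}_{#1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp Lower Bounds on the Correlation of Ages of Information in
  Bufferless and Constant-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy\allowdisplaybreaks
\maketitle

\begin{abstract}
When several sources share a status update system, their ages of
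information~(AoIs) are dependent.
For a pushout server with two independent Poisson sources and a common
service time distribution, the correlation coefficient of the AoIs is
known to be at least $-1/(2(e-1))\approx-0.291$.
We determine how far it can fall when nothing is assumed about the
traffic except stationarity and finite second moments of the AoIs.
In every bufferless single-server system, the correlation coefficient
of two AoIs is at least $-\sqrt{1-4/(1+2\sqrt7)^2}\approx-0.948$.
In every system where each source has a constant delay, it is at least
$-\sqrt5/3\approx-0.745$.
Both constants are best possible, even for a pushout server with two
independent sources.
For systems that hold at most $N$ packets of each source and update
each monitor in timestamp order, we show that the infimum of the
correlation coefficient is $-1+\Theta(N^{-2})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

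The \textit{age of information~(AoI)} of a source is the time since the
generation of the status currently shown on its monitor.
A controller that combines several sources depends on all their AoIs at
once.
Already for a quadratic penalty, its performance is determined not only
by the marginal distributions of the AoIs but also by their
correlations.
Negative correlation is the useful kind, since one monitor then tends to
be fresh while another is stale.

This paper asks how much negative correlation a shared system can
produce.
All AoIs grow at the same speed between updates, so their correlation
coefficient cannot equal $-1$.
It is much less clear whether it can approach $-1$ when the generation
times, the service times and the scheduling rule may be chosen freely.
We show that it cannot without a buffer, and we find the exact limit.

\subsection{Related work}

The queueing analysis of the AoI began with \cite{KYG12} and was carried
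over to several sources in \cite{YK19,NT18}, among others; see
\cite{Survey21} for a survey.
Inoue et al.~\cite{IMTT19} related the distribution of a single AoI to
those of the delay and the peak AoI in a general system.

Results on the dependence between AoIs come from solving particular
models.
Jiang et al.~\cite{JTWY20} computed the correlation coefficient in the
two-source M/M/1/1 pushout server, found its minimum to be $-1/6$, and
proposed studying it under more general assumptions.
The work closest to ours is that of Jiang and Miyoshi~\cite{JM20}.
They formulated multi-source systems, and the pushout server in
particular, for arbitrary stationary inputs.
For independent M/G inputs they obtained the joint Laplace transform of
the AoIs, and they proved that the least correlation coefficient for two
sources with a common service time distribution is $-1/(2(e-1))$.
We solve this extremal problem in the generality of their framework.
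Abd-Elmagid and Dhillon~\cite{AD22} derived joint moments for systems
driven by a finite Markov chain, and observed that the correlation can
be positive without preemption.
Miguelez et al.~\cite{MADU25} bounded a different correlation, that
between interdeparture times and initial ages.

With zero delays, AoIs are the backward recurrence times of a
multivariate stationary point process, a classical object~\cite{W72}.
We know of no earlier sharp distribution-free bound on their correlation
even in this case.

\subsection{Contribution}

Throughout, the system is stationary and the AoIs have finite second
moments.
Neither independence nor ergodicity is required.
For $N=0,1,2,\ldots$, put
\begin{equation}\label{eq:rho}
  \mu_N=\frac{1}{4(3N^2+3N+1)},\qquad
  \rho_N=\sqrt{1-\frac{4\mu_N}{(1+\sqrt{\mu_N})^2}},
\end{equation}
so that $\rho_0=\sqrt5/3$ and $\rho_1=\sqrt{1-4/(1+2\sqrt7)^2}$.
We prove the following.
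\begin{enumerate}
\item In a bufferless single-server system, any two AoIs have
  correlation coefficient at least $-\rho_1$
  (Theorem~\ref{thm:bufferless}).
\item If each source has a constant delay, the correlation coefficient
  is at least $-\rho_0$, whatever the structure of the system
  (Theorem~\ref{thm:constant}).
\item Both bounds are approached by pushout servers with two independent
  sources (Theorem~\ref{thm:sharp}).
\item Over the systems that hold at most $N$ packets of each source and
  update each monitor in timestamp order, the infimum lies between
  $-1+\mu_N/2$ and $-1+2\mu_N$ (Theorems~\ref{thm:capacity}
  and~\ref{thm:sharp}).
\end{enumerate}

One might expect strict alternation of the two sources to be extremal,
but it gives only $-1/2$.
Our nearly extremal inputs have two time scales.
One source is updated rarely, and the other is updated more and more
frequently as the first one ages.

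There is no transform to compute at this level of generality.
We instead regard the traffic as an adversary who minimizes the average
of an indefinite quadratic function of the AoIs, and we bound this
average with a potential function.
The principle is the familiar one behind rate conservation
laws~\cite{Miya94} and average-cost optimality
inequalities~\cite{Put94}.
The work lies in finding potentials that are valid for every ratio of
the two time scales and lose nothing in the limit.

\subsection{Organization}

Section~\ref{sec:general} describes the general system and proves the
bounds for finite capacity and for constant delays.
Section~\ref{sec:pushout} treats bufferless servers, with the lower
bound in~\ref{subsec:lower} and the nearly extremal inputs
in~\ref{subsec:sharp}.
Section~\ref{sec:numerical} compares the constants, and
Section~\ref{sec:conclusion} concludes.
Three elementary lemmas are proved in the appendices.

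\section{General multi-source system}\label{sec:general}

We use the framework of \cite{JM20}.
Let $\K=\{1,\ldots,K\}$ be the set of sources.
Updates occur at times $\cdots<U_0\le0<U_1<\cdots$.
The packet delivered at $U_n$ comes from source $C_n\in\K$ and has delay
$D_n\in[0,\infty)$.
We write $U_{k,n}$ and $D_{k,n}$, $n\in\Z$, for the update times and
delays of source~$k$, and $T_{k,n}=U_{k,n}-D_{k,n}$ for its timestamps.
The AoI of source~$k$ is
\[
  A_k(t)=t-T_{k,n},\qquad t\in[U_{k,n},U_{k,n+1}),
\]
and $\bA(t)=(A_1(t),\ldots,A_K(t))$.

\begin{assumption}\label{asm}
\begin{enumerate}
\item The marked point process $\{(U_n,C_n,D_n)\}_{n\in\Z}$ is
  stationary and has finite intensity.
\item Almost surely, every source is updated infinitely often in both
  directions of time.
\item $\Exp[A_k(0)^2]<\infty$ for all $k\in\K$.
\end{enumerate}
\end{assumption}

Since $A_k(0)$ has a density \cite{IMTT19,JM20}, its standard deviation
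$\sigma_k$ is positive.
We write
\[
  \CC_{jk}=\frac{\Cov(A_j(0),A_k(0))}{\sigma_j\sigma_k}
\]
for the correlation coefficient.
Changing the unit of time multiplies all AoIs by the same constant and
preserves every hypothesis used below.
We write $x_+=\max(x,0)$ and $x_+^n=(x_+)^n$, and we use several times
that
\begin{equation}\label{eq:cube}
  (z+h)^3-z^3\ge h^3/4,\qquad z\in\R,\ h\ge0.
\end{equation}

Our potentials are cubic, while only second moments are assumed.
We therefore need rate conservation in a form that does not require an
integrable potential.

\begin{lemma}\label{lem:rcl}
Let Assumption~\ref{asm} hold and let $c$ be a polynomial of degree at
most two.
\begin{enumerate}
\item Suppose that $\int_0^1c(\bA(t))\,\dd t=\Phi(1)-\Phi(0)+J$, where
  $\Phi$ is a real-valued stationary process and $J\ge0$.
  Then $\Exp[c(\bA(0))]=\Exp[J]$.
\item Suppose that a real-valued measurable function $V$ satisfies
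  \begin{equation}\label{eq:step}
    \int_{U_{n-1}}^{U_n}c(\bA(t))\,\dd t
    \ge V(\bA(U_n))-V(\bA(U_{n-1})),\qquad n\in\Z.
  \end{equation}
  Then $\Exp[c(\bA(0))]\ge0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The positive part of $\Phi(1)-\Phi(0)$ is integrable.
If $\Phi$ is truncated at $\pm M$, the corresponding difference has mean
zero.
Its positive and negative parts increase to those of $\Phi(1)-\Phi(0)$
as $M\to\infty$.
Hence $\Exp[\Phi(1)-\Phi(0)]=0$, which proves the first assertion.
For the second, take
$\Phi(t)=V(\bA(U_n))+\int_{U_n}^tc(\bA(s))\,\dd s$ on $[U_n,U_{n+1})$.
By \eqref{eq:step}, all its jumps are downward.
\end{IEEEproof}

We first show that any limit on storage keeps the correlation away
from~$-1$.
We say that the system has \textit{capacity $N$} if
\begin{equation}\label{eq:capacity}
  T_{k,n-1}\le T_{k,n}\quad\text{and}\quad U_{k,n}\le T_{k,n+N},
  \qquad k\in\K,\ n\in\Z.
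\end{equation}
This holds in any network that updates each monitor in timestamp order
and never contains more than $N$ packets of one source.
Indeed, if $T_{k,n+N}<U_{k,n}$, then packets $n,\ldots,n+N$ of
source~$k$ are all present just after $T_{k,n+N}$.
Capacity zero means that all delays vanish.

\begin{theorem}\label{thm:capacity}
In a system of capacity $N$ satisfying Assumption~\ref{asm}, any
positive weights $\omega_1,\ldots,\omega_K$ with sum $\bar\omega$
satisfy
\begin{equation}\label{eq:varsum}
  \Var\biggl[\sum_{k=1}^K\omega_kA_k(0)\biggr]
  \ge\frac{\mu_N}{\bar\omega}\sum_{k=1}^K\omega_k^3\,\Exp[A_k(0)^2].
\end{equation}
Consequently $\sum_{j,k\in\K}\CC_{jk}\ge\mu_N$, and
$\CC_{jk}\ge-1+\mu_N/2$ for all $j,k\in\K$.
\end{theorem}

\begin{IEEEproof}
At $U_{k,n}$, the AoI of source~$k$ drops by
$g_{k,n}=T_{k,n}-T_{k,n-1}\ge0$.
Let $\lambda_k$ and $\Exp_k^0$ denote the intensity and the Palm
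expectation for the updates of source~$k$ (see \cite{BB03}).
Let $Z(t)$ be $\sum_k\omega_kA_k(t)$ minus its mean.
Lemma~\ref{lem:rcl} with $\Phi=Z^3/3$ and \eqref{eq:cube} give
\[
  \bar\omega\,\Exp[Z(0)^2]
  \ge\frac1{12}\sum_{k=1}^K\omega_k^3\lambda_k\Exp_k^0[g_{k,0}^3].
\]
By \eqref{eq:capacity}, $D_{k,0}\le g_{k,1}+\cdots+g_{k,N}$.
Thus Lemma~\ref{lem:rcl} with $\Phi=A_k^3/3$ and H\"older's inequality
give
\[
  \Exp[A_k(0)^2]
  =\frac{\lambda_k}3\,\Exp_k^0\bigl[(D_{k,0}+g_{k,0})^3-D_{k,0}^3\bigr]
  \le\frac{3N^2+3N+1}3\,\lambda_k\Exp_k^0[g_{k,0}^3].
\]
These two relations prove \eqref{eq:varsum}.
The remaining assertions follow by taking $\omega_k=1/\sigma_k$, for all
the sources and for two of them respectively.
\end{IEEEproof}

This argument ignores the level at which each jump occurs, and it does
not give the best constants.
For those we need a finer potential.
We begin with constant delays.

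\begin{theorem}\label{thm:constant}
Let Assumption~\ref{asm} hold, and suppose that $D_{k,n}=d_k$ for
nonrandom constants $d_k$, $k\in\K$.
Then $\CC_{jk}\ge-\sqrt5/3$ for all $j,k\in\K$.
\end{theorem}

The proof reduces the theorem to an inequality in one variable, which we
state first.
For $p>0$, let $\gamma_p$ be the positive root of
\begin{equation}\label{eq:gamma}
  12\gamma^2+(8p+4)\gamma=1.
\end{equation}
Given $p,q>0$ with $pq=5/9$, put
\begin{gather*}
  u=p+\frac23,\qquad v=q+\frac23,\qquad
  \kappa=\frac{3(p+q)}8+\frac7{12},\\
  H_p(z)=\gamma_p\bigl(u^3-(u-z)_+^3\bigr),\qquad
  H_q(z)=\gamma_q\bigl(v^3-(v-z)_+^3\bigr).
\end{gather*}

\begin{lemma}\label{lem:F}
For all $p,q>0$ with $pq=5/9$ and all $z\ge0$,
\[
  F(z):=\kappa z+\frac{z^3}6-\gamma_q\bigl((v+z)^3-v^3\bigr)-H_p(z)\ge0.
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:F}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:constant}]
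We may assume that $K=2$ and, after subtracting constants from the AoIs,
that $d_1=d_2=0$.
Take $p=\rho_0\sigma_2/\sigma_1$ and $q=\rho_0\sigma_1/\sigma_2$, so that
$pq=5/9$.
Let $Q(a,b)=pa^2/2+ab+qb^2/2$ and $\bmm=(1+3q,\,1+3p)/4$, and define
\[
  c(a,b)=Q\bigl((a,b)-\bmm\bigr)
  =\frac{pa^2}2+ab+\frac{qb^2}2-ua-vb+\kappa.
\]
For $0\le a\le b$, let
\[
  V(a,b)=\frac{pa^3}6-\frac{ua^2}2+\frac{qb^3}6-\frac{vb^2}2
   +\kappa b+\frac{a^2b}2-\frac{a^3}6-H_p(b-a).
\]
For $a\ge b$, define $V$ by exchanging $(a,p,u)$ with $(b,q,v)$ on the
right-hand side.
The two definitions agree when $a=b$.
Between updates $A_2-A_1$ is constant, and differentiation shows that
$V(\bA(t))$ has derivative $c(\bA(t))$.

We claim that no update increases $V$.
We use the inequality
\begin{equation}\label{eq:tooth}
  \frac{(p+2)h^3}6-\frac{wh^2}2+\gamma_p\bigl(w_+^3-(w-h)_+^3\bigr)\ge0,
  \qquad w\in\R,\ h\ge0.
\end{equation}
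For $0\le h\le w$, its left-hand side equals
\[
  h\Bigl[\Bigl(\frac{p+2}6+\gamma_p\Bigr)h^2
   -\Bigl(\frac12+3\gamma_p\Bigr)wh+3\gamma_pw^2\Bigr],
\]
and the bracket has discriminant zero by \eqref{eq:gamma}.
For $h\ge w_+$, the left-hand side increases with $h$.
This proves \eqref{eq:tooth}.

By symmetry, suppose that the AoIs just before an update are $a\le b$,
and put $z=b-a$.
If source~1 is updated, then $V(a,b)-V(0,b)$ is the left-hand side of
\eqref{eq:tooth} with $h=a$ and $w=u-z$.
If source~2 is updated, the identity
$a^2b/2-a^3/6=b^3/3-b^2z/2+z^3/6$ gives
\begin{align*}
  V(a,b)-V(a,0)
  &=\frac{(q+2)b^3}6-\frac{(v+z)b^2}2\\
  &\quad+\gamma_q\bigl((v+z)^3-(v+z-b)_+^3\bigr)+F(z).
\end{align*}
This is nonnegative by Lemma~\ref{lem:F} and by \eqref{eq:tooth} with
$q$ in place of $p$.
The claim follows, and Lemma~\ref{lem:rcl} yields
$\Exp[Q(\bA(0)-\bmm)]\ge0$.

A change of the time unit leaves $p$ and $q$ unchanged.
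Hence, for every $\theta>0$,
\[
  0\le\Exp[Q(\bA(0)-\theta\bmm)]
  =(\rho_0+\CC_{12})\,\sigma_1\sigma_2
   +Q\bigl(\Exp[\bA(0)]-\theta\bmm\bigr).
\]
Both $\Exp[\bA(0)]$ and $\bmm$ have positive coordinates, so there is a
$\theta>0$ for which $\Exp[\bA(0)]-\theta\bmm$ is a multiple of
$(\sigma_1,-\sigma_2)$.
Since $Q(\sigma_1,-\sigma_2)=(\rho_0-1)\sigma_1\sigma_2<0$, the last term
is then nonpositive, and $\CC_{12}\ge-\rho_0$.
\end{IEEEproof}

\begin{remark}
With zero delays, Theorem~\ref{thm:constant} concerns point processes
alone.
Take any two jointly stationary simple point processes on $\R$ with
finite intensities.
If their backward recurrence times have finite second moments, then the
correlation coefficient of these times is at least $-\sqrt5/3$.
Common points cause no difficulty, since the two resets can be carried
out one after the other.
By time reversal, the same bound holds for forward recurrence times.
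\end{remark}

\section{Application to pushout and other bufferless servers}
\label{sec:pushout}

In this section the delays may vary, and may depend on the rest of the
traffic in any stationary way.
We first prove the lower bound.
We then construct inputs showing that it and
Theorem~\ref{thm:constant} cannot be improved.

\subsection{Lower bound for a bufferless server}\label{subsec:lower}

A bufferless single-server system contains at most one packet at a time,
and a packet enters it at its generation time or not at all.
A delivered packet was therefore generated no earlier than the preceding
update; that is,
\begin{equation}\label{eq:bufferless}
  D_n\le U_n-U_{n-1},\qquad n\in\Z.
\end{equation}
This is the only property that we use.
It holds for the pushout server of \cite{JM20}, in which every new
packet replaces the one in service, under any stationary input.
It also holds under blocking, under priority or probabilistic
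preemption, and when a scheduler samples one source at a time.

\begin{theorem}\label{thm:bufferless}
Under Assumption~\ref{asm} and \eqref{eq:bufferless},
\[
  \CC_{jk}\ge-\rho_1=-\sqrt{1-\frac4{(1+2\sqrt7)^2}},\qquad j,k\in\K.
\]
\end{theorem}

We prepare two lemmas.
In this subsection and in Appendices~\ref{app:f} and~\ref{app:G},
\[
  \mu=\mu_1=\frac1{28},\qquad L=1+\sqrt\mu,\qquad
  r=1-\rho_1^2=\frac{4\mu}{L^2}.
\]
The first lemma handles the updates of the source whose AoI has the
smaller variance.
Its function vanishes at $x=h=9w/14$, which corresponds to equally long
services performed back to back.

\begin{lemma}\label{lem:f}
For $x,h\ge0$ and $0\le w\le1$,
\[
  f(x,h,w):=\frac{(x+h-w)^3}3-\frac{16}{75}(x-w)^3-\frac3{25}(h-w)^3
   -\mu w^2h\ge\frac2{27}\Bigl(x-\frac57\Bigr)_+.
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:f}.
\end{IEEEproof}

The second lemma describes the part of the potential that belongs to the
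other source.

\begin{lemma}\label{lem:G}
Let $0<\beta\le0.514$, $m=L/2-\beta/(45r)$ and
\[
  G(y)=\frac1\beta\int_0^y
   \bigl(\mu(1-s)_+^2+(s-1)_+^2-r(s-m)^2\bigr)\,\dd s,\qquad y\ge0.
\]
\begin{enumerate}
\item[(a)] $G'\ge1/45$ on $[0,0.42]$.
\item[(b)] $G$ is concave on $[0.42,1]$, with $G(0.42)\ge0.011$ and
  $G(1)\ge0.005$.
\item[(c)] $G(y)\le0.015\,y/\beta$ for $0\le y\le1$.
\item[(d)] $G(b)\ge-0.004$ and $G(a)\le\max(G(1),G(b))$ whenever
  $1\le a\le b$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:G}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bufferless}]
Ignoring the updates of other sources preserves \eqref{eq:bufferless},
so we may assume that $K=2$ and $\sigma_1\le\sigma_2$.
Define $\alpha,\beta>0$ by $\alpha+\beta=1$ and
$\alpha\sigma_1=\rho_1\beta\sigma_2$.
Then $\beta\le1/(1+\rho_1)<0.514$ and $\alpha>0.486$.
Put $X=\alpha A_1$ and $Y=\beta A_2$, and choose the time unit so that
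$X+Y$ has mean one.
With $m$ as in Lemma~\ref{lem:G}, we show that
\begin{equation}\label{eq:goal}
  c=(X+Y-1)^2-r(Y-m)^2
\end{equation}
has nonnegative mean.
This implies $\Var[X+Y]\ge r\Var[Y]$.
After division by $\beta^2\sigma_2^2$, that inequality reads
$\rho_1^2+2\rho_1\CC_{12}+1\ge1-\rho_1^2$, which is the theorem.

Put $W=(1-Y)_+$ and $Z=X-W$.
Since $(X+Y-1)^2\ge Z^2+(Y-1)_+^2$, we have
\begin{equation}\label{eq:clower}
  c\ge Z^2-\mu W^2+\beta G'(Y).
\end{equation}
We apply Lemma~\ref{lem:rcl} with the potential
\[
  V=\frac3{25}Z^3+G(Y)-\frac2{27}\Bigl(X-\frac57\Bigr)_+.
\]

Consider two consecutive updates, and shift time so that they occur at
$0$ and $t$.
On this interval $X(s)=x+\alpha s$ and $Y(s)=y+\beta s$ for some
$x,y\ge0$.
Values at $s=t$ are understood as left limits, and all integrals without
limits are over $s\in[0,t]$.
The update at $t$ has delay $D\le t$.
The function $Z$ has slope one while $Y<1$ and slope $\alpha$ afterwards,
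so
\begin{equation}\label{eq:Zint}
  \int Z^2\ge\frac{Z(t)^3-Z(0)^3}3.
\end{equation}
Let $\Lambda$ denote $\int c$ minus the increment of $V$ from just after
the first update to just after the second.
We must show that $\Lambda\ge0$.

\textit{Update of source~1.}
Let $w=W(0)$ and $h=Z(t)-Z(0)=\alpha t+w-W(t)$.
The new value of $Z$ is $\alpha D-W(t)\le h-w$.
Moreover $\int W^2\le w^2h$, because $W\le w$ and $Z$ has slope one as
long as $W>0$.
The terms in $G$ cancel, and \eqref{eq:clower}, \eqref{eq:Zint} and
Lemma~\ref{lem:f} give
\[
  \Lambda\ge f(x,h,w)-\frac2{27}\Bigl(x-\frac57\Bigr)_+\ge0.
\]

\textit{Update of source~2.}
Now $Y$ drops from $b=y+\beta t$ to $a=\beta D\le\beta t$, and $Z$ drops
by $d=(1-a)_+-(1-b)_+\ge0$.
We use \eqref{eq:clower}, \eqref{eq:Zint}, \eqref{eq:cube} and
$2\alpha/27\ge\mu$ to obtain
\begin{equation}\label{eq:Lambda}
  \Lambda\ge I+0.03\,d^3+G(b)-G(a),\qquad
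  I=\int\Bigl(\frac{16}{25}Z^2-\mu W^2+\mu\ind{\{X>5/7\}}\Bigr).
\end{equation}
We distinguish three cases.

\textit{Case 1: $b\le0.42$.}
By Lemma~\ref{lem:G}(a), $G(b)-G(a)\ge(b-a)/45\ge y/45$.
It therefore suffices to show that $I\ge-y/45$.
The integrand of $I$ is nonnegative where $X>5/7$.
We may thus assume that $x\le5/7$ and keep only the initial part
$[0,t_1]$ on which $X\le5/7$.
There,
\[
  \int_0^{t_1}Z^2\,\dd s=t_1Z(t_1/2)^2+\frac{t_1^3}{12}.
\]
From $x+\alpha t_1\le5/7$ we get $-Z(t_1/2)\ge2/7-y-(\beta-1/2)t_1$, and
hence
\[
  Z(t_1/2)^2\ge\Bigl(\frac27-y\Bigr)_+^2
   -\frac47\Bigl(\beta-\frac12\Bigr)_+t_1.
\]
Also $W(s)^2\le(1-y)^2-\beta s$, because $W\ge1/2$.
Since $\frac{16}{25}\cdot\frac47(\beta-\frac12)_+\le\mu\beta/2$, the
resulting terms in $t_1^2$ have a nonnegative sum.
Therefore
\[
  I\ge\frac4{75}t_1^3-Bt_1\ge-\frac53B_+^{3/2},\qquad
  B=\mu(1-y)^2-\frac{16}{25}\Bigl(\frac27-y\Bigr)_+^2.
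\]
For $y\le2/7$, we have
$B=-\frac{81}{4900}+\frac{103}{350}y-\frac{423}{700}y^2$.
Completing squares gives $B\le0.0193$ and $B\le2y/21$.
Both bounds persist on $[2/7,0.42]$, where $B$ decreases.
Hence $I\ge-\frac53\sqrt{0.0193}\cdot\frac2{21}\,y\ge-y/45$.

\textit{Case 2: $0.42<b\le1$.}
Here $\int Z^2\ge t^3/12$ and $W(s)=1-b+\beta(t-s)$.
Lemma~\ref{lem:G}(c) gives $G(a)\le0.015\,t$.
Since $4/75-\mu\beta^2/3\ge1/20$,
\[
  \Lambda\ge\frac{t^3}{20}-0.514\,\mu(1-b)\,t^2
   -\bigl(\mu(1-b)^2+0.015\bigr)t+G(b).
\]
For fixed $t$, the right-hand side is concave in $b\in[0.42,1]$ by
Lemma~\ref{lem:G}(b).
At the two endpoints it is at least
\[
  \frac{t^3}{20}-0.011\,t^2-0.0271\,t+0.011
  \qquad\text{and}\qquad
  \frac{t^3}{20}-0.015\,t+0.005.
\]
The minima of these cubics over $t\ge0$ occur at $t\approx0.505$ and
$t\approx0.316$, and exceed $0.0009$ and $0.0018$ respectively.

\textit{Case 3: $b>1$.}
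Let $t_1\in[0,t]$ be the length of time during which $Y\le1$.
For $s>t_1$ we have $Z(s)=X(s)\ge\alpha s$, so
\[
  \int Z^2\ge\frac{t_1^3}{12}+\frac{\alpha^2(t^3-t_1^3)}3
  \ge\frac{0.486^2}3\,t^3.
\]
Together with $W(s)\le\beta(t-s)$, this gives $I\ge0.047\,t^3$.

Next, $G(b)-G(a)\ge-0.004-0.015\,t$.
For $a\le1$, this follows from Lemma~\ref{lem:G}(c) and~(d).
For $a>1$, the same statements show that either $G(a)\le G(b)$ or
$G(a)\le G(1)\le0.015/\beta\le0.015\,t$.
Thus \eqref{eq:Lambda} yields
\[
  \Lambda\ge(0.047\,t^3-0.015\,t)+0.03\,(1-0.514\,t)_+^3-0.004.
\]
For $t\ge0.7$, the first term exceeds $0.005$.
For $t\le0.7$, it exceeds $-0.0033$ and the second term exceeds
$0.0078$.

Hence $\Lambda\ge0$ in all cases, and Lemma~\ref{lem:rcl} shows that
\eqref{eq:goal} has nonnegative mean.
\end{IEEEproof}

\begin{remark}
For any weights $\omega_1,\omega_2\ge0$, a bound $\CC_{12}\ge-\rho$
implies
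\[
  \Var[\omega_1A_1(0)+\omega_2A_2(0)]
  \ge(1-\rho^2)\max(\omega_1^2\sigma_1^2,\,\omega_2^2\sigma_2^2).
\]
Thus a second source can offset at most $5/9$ of the variance
contributed by the first when the delays are constant, and less than
$90\%$ of it in any bufferless server.
\end{remark}

\subsection{Nearly extremal inputs}\label{subsec:sharp}

A single construction matches both sharp bounds and shows that
Theorem~\ref{thm:capacity} has the right order in $N$.

\begin{theorem}\label{thm:sharp}
There are families of two-source systems satisfying
Assumption~\ref{asm} of each of the following kinds.
\begin{enumerate}
\item For each $N\ge0$, systems of capacity $N$ along which
  $\CC_{12}\to-\rho_N$.
  Moreover, $-\rho_N\le-1+2\mu_N$.
\item Pushout servers with independent stationary sources along which
  $\CC_{12}\to-\rho_1$.
\item Pushout servers with independent stationary sources, each having a
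  constant service time, along which $\CC_{12}\to-\sqrt5/3$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Put $\nu=\sqrt{\mu_N}$ and $\zeta=1/(1+\nu)$.
For small $\varepsilon>0$, let $\ell=\varepsilon^{3/4}$ and
$\psi(t)=(\zeta-t)_++\varepsilon$.
Define $t_0=0$ and $t_{i+1}=t_i+\varepsilon\psi(t_i)$, and let $n$ be the
first index with $t_n\ge1$.
For $0\le i\le n-N$, source~1 generates a packet at $t_i$, which is
delivered at $t_{i+N}$.
Source~2 generates one packet at $t_n+\ell$, which is delivered at once.
We repeat this pattern with period $t_n+3\ell$ and shift it by a uniform
random phase.
The resulting system is stationary, has capacity $N$ and has bounded
AoIs.
Expectations are averages over one period.

For $t\in[t_i,t_{i+1})$ with $N\le i<n$, we have $A_1(t)=t-t_{i-N}$.
Since $|\psi(t_{i+1})-\psi(t_i)|\le\varepsilon\psi(t_i)$, it follows
that
\begin{equation}\label{eq:profile}
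  \frac{A_1(t)}\varepsilon
  =\psi(t_i)\Bigl(N+\frac{t-t_i}{t_{i+1}-t_i}\Bigr)+O(\varepsilon),
  \qquad A_2(t)=t+O(\ell).
\end{equation}
The rest of the period has length $O(\ell)$, and there $A_1=O(\ell)$ and
$A_2=O(1)$.
Its contribution to the first and second moments of
$(A_1/\varepsilon,A_2)$ is $O(\ell^3/\varepsilon^2)=O(\varepsilon^{1/4})$.
As $\varepsilon\downarrow0$, these moments therefore converge, as Riemann
sums, to those of
\[
  \bigl((\zeta-R)_+(N+R'),\ R\bigr),
\]
where $R$ and $R'$ are independent and uniform on $[0,1]$.

The first two moments of $(\zeta-R)_+$ are $\zeta^2/2$ and $\zeta^3/3$,
and its covariance with $R$ is $-\zeta^2(3-2\zeta)/12$.
Furthermore,
\[
  \theta:=\frac{\Exp[(N+R')^2]}{(\Exp[N+R'])^2}
  =\frac1{1-\mu_N}=\frac{\zeta^2}{2\zeta-1}.
\]
The limiting correlation coefficient is thus negative, with square
\[
  \frac{\zeta(3-2\zeta)^2}{4\theta-3\zeta}
  =(3-2\zeta)(2\zeta-1)=1-4(1-\zeta)^2=\rho_N^2.
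\]
Finally, since $0<\nu\le1/2$,
\[
  1-\rho_N=\frac{4\mu_N}{(1+\nu)^2+(1+\nu)\sqrt{1+2\nu-3\nu^2}}\le2\mu_N.
\]

2), 3) Take $N=1$ and $N=0$ respectively.
Feed the above packets of source~1 to a pushout server, with required
service times $t_{i+N}-t_i$.
Let source~2 instead generate a packet every $\ell$ time units, with
service time $\ell/2$ and an independent uniform phase.
The two sources are independent and stationary, and for $N=0$ each has a
constant service time.

For small $\varepsilon$, we have $\ell/2>\varepsilon\ge t_{i+1}-t_i$.
Hence a packet of source~2 can be completed only during the long pause
of source~1 at the end of a period.
At least one is completed in every such pause.
So $A_2$ still satisfies \eqref{eq:profile}.

When $N=0$, source~1 loses no packet.
When $N=1$, it loses $O(1/\ell)$ packets per period, and never two
consecutive ones within a period.
Apart from the pause and the first two intervals, these losses change
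$A_1$ only on a set of length $O(\varepsilon/\ell)$, on which
$A_1\le3\varepsilon$.
On the pause and the first two intervals we still have $A_1=O(\ell)$.
All these estimates are uniform in the phases, so the limiting moments
are the same as in~1).
\end{IEEEproof}

\begin{remark}
If two sources are updated almost simultaneously with a long common
period, then $\CC_{12}$ is close to one.
Mixing such an input with those of Theorem~\ref{thm:sharp} preserves
stationarity and changes $\CC_{12}$ continuously.
Therefore the closure of the set of correlation coefficients of
stationary two-source pushout servers is exactly $[-\rho_1,1]$.
When each source has a constant service time, it is exactly
$[-\sqrt5/3,1]$.
\end{remark}

\section{Numerical comparison}\label{sec:numerical}

Table~\ref{tab} evaluates our constants and lists them with the earlier
ones.
The third row is the correlation of two identical sawtooth functions
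shifted by half a period.
The table shows that the weak correlations found in \cite{JTWY20,JM20}
are not a limitation of the pushout server, or of the independence of
the sources.
With other independent inputs, the same server comes arbitrarily close
to $-\rho_1$.

\begin{table}[!t]
\centering
\caption{Infimum of the correlation coefficient of two AoIs}\label{tab}
\begin{tabular}{lll}
\hline
System & Infimum & Reference\\
\hline
M/M/1/1 pushout, common service rate & $-0.167$ & \cite{JTWY20}\\
M/G/1/1 pushout, common service distribution & $-0.291$ & \cite{JM20}\\
Alternation at equal intervals, constant delays & $-0.5$ & \\
Stationary, constant delay for each source & $-0.745$
  & Theorems~\ref{thm:constant}, \ref{thm:sharp}\\
Stationary, bufferless single server & $-0.948$
  & Theorems~\ref{thm:bufferless}, \ref{thm:sharp}\\
Stationary, capacity $2$ & in $[-0.994,-0.978]$
  & Theorems~\ref{thm:capacity}, \ref{thm:sharp}\\
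Stationary, capacity $3$ & in $[-0.997,-0.988]$
  & Theorems~\ref{thm:capacity}, \ref{thm:sharp}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For stationary systems whose AoIs have finite second moments, we have
found the infimum of the correlation coefficient of two AoIs in two
classes: bufferless single servers, and systems with a constant delay
for each source.
In both classes it is approached by a pushout server with independent
sources working on widely separated time scales.
We have also shown that correlation close to $-1$ requires storage, the
distance from $-1$ being of order $N^{-2}$ at capacity $N$.
For $N\ge1$ we have determined that distance only up to a factor of
four.
This includes $N=1$, where each source may hold its own packet and
\eqref{eq:bufferless} can fail.
The exact values remain open, as does the description of all attainable
correlation matrices for three or more sources.

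\appendices
\section{Proof of Lemma~\ref{lem:F}}\label{app:F}

By \eqref{eq:gamma}, $\gamma_q\le1/6$ and $1/\gamma_q=8q+4+12\gamma_q$.
Hence $8q+4\le1/\gamma_q\le8q+6$, and for $P,M>0$,
\begin{equation}\label{eq:Delta}
  P-\gamma_qM=\frac{\Delta_q(P,M)}{12P+M/\gamma_q},\qquad
  \Delta_q(P,M)=12P^2+(8q+4)PM-M^2.
\end{equation}
The denominator is at least $(8q+4)M$.
The same holds with $p$ in place of $q$.
All expansions below use $pq=5/9$.

We first bound $\gamma_pu^3$.
For $P=p^2/8+3p/16+1/18$, we have $P\ge u^2/8$ and
$(8p+4)P-u^3=-5p/36-2/27\ge-5u/36$.
Thus $\Delta_p(P,u^3)\ge(3/16-5/36)u^4>0$.
With $z_0=3u/2=3p/2+1$, this gives
\begin{equation}\label{eq:gpu}
  \gamma_pu^3\le P=z_0\Bigl(\frac p{12}+\frac5{72}\Bigr)-\frac1{72}.
\end{equation}

\textit{The range $z\ge u$.}
Here $F$ is a cubic with leading coefficient $1/6-\gamma_q\ge0$.
Expanding it in $\eta=z-z_0\ge-u/2$ and using
$\eta^3\ge-u\eta^2/2$, we obtain
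\begin{equation}\label{eq:Fquad}
  F(z)\ge F(z_0)+F'(z_0)\,\eta+F_2\,\eta^2,\qquad
  F_2=\frac{2u}3-\gamma_q(4u+3v).
\end{equation}
We estimate the three coefficients with \eqref{eq:Delta}.

By \eqref{eq:gpu}, $F(z_0)\ge1/72+z_0(P_0-\gamma_qM_0)$, where
\begin{gather*}
  P_0=\frac{27q+49+57p+27p^2}{72},\qquad
  M_0=3q^2+7q+\frac{41}6+6p+\frac{9p^2}4,\\
  432\,\Delta_q(P_0,M_0)=-72q^3-207q^2-150q+\frac{65}3+126p+81p^2.
\end{gather*}
We have
\begin{align*}
  z_0(72q^3+207q^2+150q)&=72q^3+267q^2+\frac{645}2q+125\\
  &\le4\Bigl(24q^3+68q^2+\frac{248}3q+54\Bigr)\le4(8q+4)M_0.
\end{align*}
Therefore $F(z_0)\ge1/72-4/432=1/216$.

Next, $F'(z_0)=P_1-\gamma_qM_1$, where
\begin{gather*}
  P_1=\frac{9q+26+45p+27p^2}{24},\qquad
  M_1=3q^2+10q+\frac{40}3+15p+\frac{27p^2}4,\\
  144\,\Delta_q(P_1,M_1)=72q^3+195q^2+164q-2-120p-81p^2,\\
  (8q+4)M_1=24q^3+92q^2+\frac{440}3q+120+90p+27p^2.
\end{gather*}
Comparing the last two lines term by term gives
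$|F'(z_0)|\le3/144=1/48$.

Finally, $F_2-1/27=P_2-\gamma_qM_2$ with $P_2=2p/3+11/27$ and
$M_2=3q+14/3+4p$.
Here $\Delta_q(P_2,M_2)=7q^2/9+80q/81>0$, so $F_2\ge1/27$.

Since $(1/48)^2<4/(216\cdot27)$, the right-hand side of \eqref{eq:Fquad}
is positive.

\textit{The range $0\le z\le u$.}
Here $F(z)=z\tilde F(z)$, where
\[
  \tilde F(z)=\kappa+\frac{z^2}6-\gamma_q(3v^2+3vz+z^2)
   -\gamma_p(3u^2-3uz+z^2).
\]
This quadratic is concave on $\R$, because
\[
  \gamma_p+\gamma_q\ge\frac1{8p+6}+\frac1{8q+6}
  =\frac{8(p+q)+12}{48(p+q)+644/9}>\frac16.
\]
We have already shown that $\tilde F(u)=F(u)/u>0$.
Exchanging $p$ and $q$ turns $\tilde F(z)$ into $\tilde F(-z)$, so also
$\tilde F(-v)>0$.
By concavity, $\tilde F>0$ on $[-v,u]$, which completes the proof.

\section{Proof of Lemma~\ref{lem:f}}\label{app:f}

Put $\xi=x-9w/14$ and $\tau=h-9w/14$.
Expansion gives
\begin{align}
  f&=w\Bigl(\frac{18}{35}\xi^2+\frac47\xi\tau+\frac{29}{70}\tau^2\Bigr)
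    +\frac3{25}\xi^3+\xi^2\tau+\xi\tau^2+\frac{16}{75}\tau^3
    \label{eq:f1}\\
   &=\frac x{225}(27\xi^2+72\xi\tau+97\tau^2)
    +\frac h{225}(153\xi^2+128\xi\tau+48\tau^2).\label{eq:f2}
\end{align}
Both quadratic forms in \eqref{eq:f2} are positive definite.
Minimizing the first over $\tau$ gives $f\ge\frac3{50}x\xi^2\ge0$.
This settles the case $x\le5/7$.

Let $x>5/7$, so that $\xi>1/14$.
By the inequality of arithmetic and geometric means,
$x^3\ge\frac{27}4(\frac57)^2(x-\frac57)$, and hence
\begin{equation}\label{eq:x46}
  \frac{x^3}{46}\ge\frac2{27}\Bigl(x-\frac57\Bigr).
\end{equation}
If $w\le14x/23$, then $\xi\ge14x/23$ and
$f\ge\frac3{50}(\frac{14}{23})^2x^3\ge x^3/46$, as required.

Suppose now that $14x/23<w\le1$.
We claim that
\begin{equation}\label{eq:f3}
  f\ge\xi^2\Bigl(\frac{46}{145}w-\frac\xi5\Bigr).
\end{equation}
For $\tau\ge-\xi$, we use $\tau^3\ge-\xi\tau^2$ in \eqref{eq:f1} to get
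\[
  f\ge w\Bigl(\frac{18}{35}\xi^2+\frac47\xi\tau+\frac{29}{70}\tau^2\Bigr)
   +\xi\Bigl(\frac3{25}\xi^2+\xi\tau+\frac{59}{75}\tau^2\Bigr).
\]
The two brackets are at least $46\xi^2/145$ and $-\xi^2/5$, which gives
\eqref{eq:f3}.
For $\tau\le-\xi$, put $s=w-h$.
Then $5w/14\le s\le w$ and $-5s/14\le x-s\le2w/7$, so
\[
  \frac{\partial f}{\partial h}=(x-s)^2-\frac9{25}s^2-\frac{w^2}{28}\le0.
\]
Thus $f$ is no smaller than at $\tau=-\xi$, and \eqref{eq:f3} holds
again.

For fixed $x$, the right-hand side of \eqref{eq:f3} is a product of
positive affine functions of $w\in[14x/23,1]$.
It is therefore log-concave and is smallest at an endpoint.
At $w=14x/23$ it equals $\frac{17}{145}(\frac{14}{23})^3x^3\ge x^3/46$,
and \eqref{eq:x46} applies.

At $w=1$, we have $x-5/7=\xi-1/14$ and $\xi\le1$.
If $\xi\le2/7$, then $46/145-\xi/5\ge7/27$ and
$\xi^2\ge\frac27(\xi-\frac1{14})$.
If $2/7\le\xi\le1$, then $\xi(46/145-\xi/5)\ge2/27$, since this concave
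function satisfies the bound at both endpoints.
In either case the right-hand side of \eqref{eq:f3} is at least
$\frac2{27}(\xi-\frac1{14})$.

\section{Proof of Lemma~\ref{lem:G}}\label{app:G}

Put $\delta=\beta/(45r)$.
Integration, using $rL^2=4\mu$, gives
\[
  G(y)=\frac{G_0(y)}\beta+\frac{y(L-\delta-y)}{45},
\]
where
\[
  G_0(y)=\begin{cases}
    (rL/2-\mu)\,y^2-(r-\mu)\,y^3/3, & y\le1,\\
    (y-L)^2\bigl(\sqrt\mu-rL/2+(1-r)(y-L)/3\bigr), & y\ge1.
  \end{cases}
\]
To the digits shown, $L=1.18898$, $r=0.10105$, $rL/2-\mu=0.024361$,
$r-\mu=0.065339$ and $\sqrt\mu-rL/2=0.128907$.
In particular $G_0\ge0$.
From $\beta\le0.514$ we get $1/\beta\ge1.945$, $\delta\le0.1131$,
$L-\delta\ge1.075$ and $0<1-m\le0.519$.

(a) The function $G'$ is concave on $[0,1]$.
We have $G'(0)=(L-\delta)/45>1/45$ and
$G'(0.42)\ge1.945\cdot0.0089+0.235/45>1/45$.

(b) On $[0.42,1]$, $G_0''(y)/2=rL/2-\mu-(r-\mu)y<0$, so $G$ is concave
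there.
Moreover, $G(0.42)\ge1.945\cdot0.00268+0.42\cdot0.655/45>0.011$ and
$G(1)\ge1.945\cdot0.00258>0.005$.

(c) On $[0,1]$,
\[
  \beta G'(y)=\mu(1-y)^2-r(y-m)^2\le\frac{\mu r}{r-\mu}(1-m)^2<0.015.
\]

(d) For $1\le b\le L$, we have $G(b)\ge-L\delta/45>-0.003$.
For $b=L+\eta$ with $\eta\ge0$,
\[
  G(b)\ge0.25\,\eta^2-\frac{(L+\eta)(\delta+\eta)}{45}
  \ge0.227\,\eta^2-0.029\,\eta-0.003>-0.004.
\]
On $[1,\infty)$, the function $\beta G'(y)=(y-1)^2-r(y-m)^2$ is convex
and is negative at $y=1$.
So $G$ first decreases and then increases there, which gives the last
assertion.

\begin{thebibliography}{13}

\bibitem{KYG12}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should
one update?'' in \emph{Proc.\ IEEE INFOCOM}, 2012, pp.~2731--2735.

\bibitem{YK19}
R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status
updating by multiple sources,'' \emph{IEEE Trans.\ Inf.\ Theory},
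vol.~65, no.~3, pp.~1807--1827, 2019.

\bibitem{NT18}
E.~Najm and E.~Telatar, ``Status updates in a multi-stream M/G/1/1
preemptive queue,'' in \emph{Proc.\ IEEE INFOCOM Workshops}, 2018,
pp.~124--129.

\bibitem{Survey21}
R.~D. Yates, Y.~Sun, D.~R. Brown III, S.~K. Kaul, E.~Modiano, and
S.~Ulukus, ``Age of information: An introduction and survey,''
arXiv:2007.08564, 2020.

\bibitem{IMTT19}
Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for
the stationary distribution of the age of information and its
application to single-server queues,'' \emph{IEEE Trans.\ Inf.\ Theory},
vol.~65, no.~12, pp.~8305--8324, 2019.

\bibitem{JTWY20}
Y.~Jiang, K.~Tokuyama, Y.~Wada, and M.~Yajima, ``Correlation coefficient
analysis of the age of information in multi-source systems,''
arXiv:2009.11067, 2020.

\bibitem{JM20}
Y.~Jiang and N.~Miyoshi, ``Joint performance analysis of ages of
information in a multi-source pushout server,'' arXiv:2006.03404, 2020.

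\bibitem{AD22}
M.~A. Abd-Elmagid and H.~S. Dhillon, ``Joint distribution of ages of
information in networks,'' arXiv:2205.07448, 2022.

\bibitem{MADU25}
F.~Miguelez, U.~Ayesta, J.~Doncel, and M.~D. Ugarte, ``On the age of
information in single-server queues with aged updates,''
arXiv:2506.19648, 2025.

\bibitem{W72}
T.~K.~M. Wisniewski, ``Bivariate stationary point processes, fundamental
relations and first recurrence times,'' \emph{Adv.\ Appl.\ Probab.},
vol.~4, no.~2, 1972.

\bibitem{Miya94}
M.~Miyazawa, ``Rate conservation laws: A survey,'' \emph{Queueing
Syst.}, vol.~15, pp.~1--58, 1994.

\bibitem{Put94}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic
Dynamic Programming}. Wiley, 1994.

\bibitem{BB03}
F.~Baccelli and P.~Br\'emaud, \emph{Elements of Queueing Theory}, 2nd~ed.
Springer, 2003.

\end{thebibliography}

\end{document}
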